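# NECESSARY CONDITIONS WITH NONCONVEX SUBGRADIENTS OF THE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard necessary conditions for optimal control with a nonsmooth state constraint, the direction of the measure multiplier is located only in a convex hull of limiting subgradients. We replace this hull by a subset, in general nonconvex, which is determined by the constraint along the minimizer. The exception is a prescribed countable dense set of times, at which a convex combination of two elements is allowed. The dynamics are given by a nonconvex, possibly unbounded differential inclusion satisfying the hypotheses of Vinter and Zheng, and the state constraint is assumed to be nondegenerate or to admit an exact penalty.

For a semialgebraic constraint the new set consists of limiting subgradients, except on the closed nowhere dense set of times at which the minimizer changes stratum. Examples show that neither exception can be dropped in general. If the cost, the endpoint set and the dynamics at each time are semialgebraic, and the endpoint constraint is normal, the convex hull can be deleted from the Euler Lagrange inclusion as well. The proofs rest on a Baire category argument which selects a multiplier whose approximations lose no mass by cancellation.

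*Mathematics Subject Classification.* 49K21, 49J52.

## 1. INTRODUCTION

We study the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } g(x(0),x(1)) \text{ over } x\in W^{1,1}([0,1];R^n) \text{ such that}\\
&\dot x(t)\in F(t,x(t)) \text{ a.e.},\quad (x(0),x(1))\in C,\quad h(t,x(t))\le 0 \text{ for all } t .
\end{aligned}
$$

Let $\bar x$ be a local minimizer. Under mild hypotheses, Vinter and Zheng [17] obtained a number $\lambda\ge0$, an arc $p$ and a measure $\mu\ge 0$, not all zero, and a function $\gamma$ with the following properties. Put

$$q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1):=p(1)+\int_{[0,1]}\gamma\,d\mu .$$

Then

$$\dot p(t)\in \operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},\tag{1}$$

$$(p(0),-q(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{2}$$

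$$q(t)\cdot(v-\dot{\bar x}(t))\le0\quad\text{for all } v\in F(t,\bar x(t)),\ \text{a.e.},\tag{3}$$

$$\gamma(t)\in\operatorname{co}\Gamma(t)\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}.\tag{4}$$

Here $\Gamma(t)$ is a set of limits of subgradients of $h$ (Definition 1), and $\operatorname{co}\Gamma(t)$ is the hybrid subdifferential $\partial_x^>h(t,\bar x(t))$.

Much of the work leading to these conditions consisted in removing convex hulls. Mordukhovich removed the hull from the transversality condition [11]. Convexification in the Euler Lagrange inclusion was reduced to one variable by Loewen and Rockafellar [9], Mordukhovich [12] and Ioffe [7]. Condition (4), by contrast, has kept the form given to it by Clarke [3]. The hull is still present in the later theorems of Bettiol, Boccia and Vinter [1] and Ioffe [8]. Cernea and Frankowska [2] and Sussmann [16] admit other approximations to the constraint, but these too are convex.

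The hull matters whenever the minimizer runs along an edge of an obstacle, or the constraint is a union of alternatives. It arises because $\gamma\mu$ is constructed as a weak* limit, and such limits average oscillating directions. Working with limiting normals in a function space does not in itself help, since these are convexified by the same effect [10]. The closest precedent we know for a nonconvex pointwise conclusion is the work of Harder and Wachsmuth [5] on a class of complementarity problems in Lebesgue spaces, where the multipliers are functions.

We show that the averaging can be avoided by choosing the multiplier suitably. Theorem 4 replaces $\operatorname{co}\Gamma(t)$ by the subset $D(t)$ of Definition 2, outside a countable set of times. It applies whenever $0\notin\operatorname{co}\Gamma(t)$ for all $t$, which is the only case in which (1)–(4) are informative. It also applies when the constraint admits an exact penalty.

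Theorem 5 shows that, for semialgebraic $h$, we have $D(t)\subset\Gamma(t)$ as long as the minimizer stays in one stratum. If the minimizer is piecewise analytic, the hull therefore disappears from (4) for the whole nonatomic part of $\mu$. Theorem 6 deletes the hull from (1) at the same time, for semialgebraic data and a normal endpoint constraint.

The proofs use the value function of a first order model of the problem, perturbed by functions which may jump at countably many times. Because of the jumps, a bound on the subgradients of this value function bounds the mass of approximate multipliers before any cancellation takes place. A category argument then finds a multiplier for which this bound is exact.

Several ingredients are borrowed. Clarke and Loewen [4] obtained state constraint multipliers from value functions. Restriction to finite dimensional subspaces is taken from Ioffe [6], and the use of slices is modelled on Namioka and Phelps [13]. The principle that convergence of masses excludes oscillation of directions is due to Reshetnyak [14].

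We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $d_C$ for the distance to $C$, and $r^+=\max\{r,0\}$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation of a measure, and $\|x\|_{W^{1,1}}=|x(0)|+\int|\dot x|\,dt$. The symbols $N$ and $\partial$ denote the limiting normal cone and the limiting subdifferential, formed from limits of Fréchet normals and subgradients. We use their standard calculus [15], including the following fact [15, 8.47].

**(S)** If continuous functions $f_i$ converge locally uniformly to $f$, then every element of $\partial f(x)$ is the limit, along a subsequence, of elements of $\partial f_i(x_i)$ with $x_i\to x$.

In the next two definitions $\bar x$ satisfies the state constraint, and $h$ is upper semicontinuous and uniformly Lipschitz in $x$ near the graph of $\bar x$.

**Definition 1.** $\Gamma(t)$ is the set of limits of sequences $\gamma_i\in\partial_xh(t_i,x_i)$ with $(t_i,x_i)\to(t,\bar x(t))$ and $h(t_i,x_i)>0$.

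**Definition 2.** The *rate of violation* along $\bar x$ is

$$\phi(t,\xi):=\limsup_{s\to t,\ \epsilon\downarrow0}\ \epsilon^{-1}h(s,\bar x(s)+\epsilon\xi)^+ ,$$

where $s=t$ is allowed. $D(t)$ is the set of limits of sequences $\gamma_i\in\partial_\xi\phi(t_i,\xi_i)$ with $t_i\to t$ and $\phi(t_i,\xi_i)>0$.

The function $\phi$ is upper semicontinuous and uniformly Lipschitz in $\xi$. Both $\Gamma$ and $D$ have compact graphs, and both are empty at times when $h(t,\bar x(t))<0$.

## 2. A PROBLEM WITH A MAXIMUM FUNCTIONAL

We first treat a problem without dynamics. Let $\mathcal Y=C(T;R^N)$, whose dual is the space of $R^N$ valued measures on $T$. For $a\in\mathcal Y$ put

$$V(a):=\inf_{y\in\mathcal Y}\{J(y)+\Phi(y+a)\},\qquad \Phi(y):=\max_{\tau\in T}f(\tau,y(\tau)).$$

The hypotheses are as follows.

- (H1) $T$ is a compact, totally disconnected metric space.
- (H2) $f:T\times R^N\to[0,\infty)$ is upper semicontinuous, and every $f(\tau,\cdot)$ is Lipschitz with constant $\Lambda>0$.
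- (H3) $J:\mathcal Y\to[0,\infty)$ is Lipschitz.

Define the compact set

$$\mathcal G:=\operatorname{cl}\{(\tau,\gamma):\gamma\in\partial_\xi f(\tau,\xi)\text{ for some }\xi\text{ with }f(\tau,\xi)>0\}.$$

Fix finite dimensional subspaces $E_1\subset E_2\subset\cdots$ whose union is dense in $\mathcal Y$. For a Lipschitz function $U$ on $\mathcal Y$, let $\mathcal A(U)$ be the set of $\nu\in\mathcal Y^*$ for which there are $j_i\to\infty$, $y_i\in E_{j_i}$ and $\zeta_i\in\partial(U|_{E_{j_i}})(y_i)$ such that

$$\zeta_i(e)\to\langle\nu,e\rangle\quad\text{for all } e\in\textstyle\bigcup_jE_j .$$

Diagonal arguments show that $\mathcal A(U)$ is weak* compact, and that the $\zeta_i$ may be taken to be Fréchet subgradients.

**Theorem 3.** *Assume (H1)–(H3), and let $b\in\mathcal Y$ satisfy $V(b)>V(0)$. Then there are a finite measure $\mu\ge0$ on $T$ and a Borel function $\gamma$ such that, with $\nu=\gamma\mu$,*

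- (i) $\langle\nu,b\rangle>0$,
- (ii) $-\nu\in\mathcal A(J)$,
- (iii) $(\tau,\gamma(\tau))\in\mathcal G$ for $\mu$-a.e. $\tau$.

**Comment.** The usual rule for subgradients of a pointwise maximum places $\gamma(\tau)$ in a convex hull. No hull occurs in (iii).

*Proof.* The function $V$ is Lipschitz with constant $\Lambda$. Put $\mathcal M=\mathcal A(V)$ and $\sigma(v)=\max_{\nu\in\mathcal M}\langle\nu,v\rangle$. Apply the mean value theorem in $E_j$, extend the resulting subgradients to $\mathcal Y$ without increasing their norms, and let $j\to\infty$. This shows that $\mathcal M\neq\emptyset$ and, by density, that

$$V(a)-V(a-v)\le\sigma(v)\qquad(a,v\in\mathcal Y).\tag{5}$$

Let $\mathcal P$ be the weak* compact set of non-negative measures on $\mathcal G$ of mass at most one. We say that $m\in\mathcal P$ *represents* $\nu$ if $\langle\nu,y\rangle=\int\gamma\cdot y(\tau)\,dm(\tau,\gamma)$ for all $y\in\mathcal Y$.

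*Step 1.* Let $c\in\mathcal Y$ and $L\in R$ satisfy

$$\langle\nu',c\rangle+\|\nu'\|\le L\quad\text{for all }\nu'\in\mathcal M.\tag{6}$$

We claim that every $\nu\in\mathcal M$ satisfies (ii) and is represented by some $m\in\mathcal P$ with

$$\langle\nu,c\rangle+\int|\gamma|\,dm\le L.\tag{7}$$

For $s\ge0$ define

$$\psi(\tau,x,s):=\min_{|e|\le s}f(\tau,x-sc(\tau)-e),\qquad\Psi(y,s):=\sup_\tau\psi(\tau,y(\tau),s).$$

The functional $\Psi$ is Lipschitz and $\Psi(\cdot,0)=\Phi$. Moreover

$$\Psi(y,s)=\inf\{\Phi(y-sc-e):e\in\mathcal Y,\ \|e\|\le s\}.$$

The inequality $\le$ is clear. For the converse, take $\delta>0$. By upper semicontinuity, a vector $e$ which is minimizing at $\tau$ gives values below $\Psi(y,s)+\delta$ on a neighbourhood of $\tau$. By (H1), these neighbourhoods can be refined to a finite partition of $T$ into sets which are both open and closed. The corresponding piecewise constant function $e$ is continuous, and the identity follows.

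By (6), $\sigma(sc+e)\le sL$ whenever $\|e\|\le s$. Hence (5) gives

$$V(a)\le J(y)+\Psi(y+a,s)+Ls\qquad(a,y\in\mathcal Y,\ s\ge0).\tag{8}$$

We next describe the subgradients of $\Psi$. Suppose that $\psi(\tau,\cdot,\cdot)$ has gradient $(\gamma,\rho)$ at $(x,s)$, where $s>0$. If $\psi=0$ there, the gradient is zero. Otherwise let $e$ be minimizing and put $\xi=x-sc(\tau)-e$. The function $f(\tau,\cdot-sc(\tau)-e)$ majorizes $\psi(\tau,\cdot,s)$ and agrees with it at $x$. So $\gamma\in\partial_\xi f(\tau,\xi)$, and $(\tau,\gamma)\in\mathcal G$.

Also, $\psi(\tau,\cdot,\cdot)\le f(\tau,\xi)$ on the translated convex cone

$$\{(\xi+s'c(\tau)+e',s'):|e'|\le s'\},$$

with equality at $(x,s)$. The linear form $(\gamma,\rho)$ is therefore maximized over this set at a point with $s>0$. This forces $\rho=-\gamma\cdot c(\tau)-|\gamma|$.

By Rademacher's theorem these gradients bound the increments of $\psi(\tau,\cdot,\cdot)$. Taking suprema over $\tau$ gives, for $s,s+r>0$,

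$$\Psi(y+e,s+r)-\Psi(y,s)\le\max_{m\in\mathcal P}\int\big[\gamma\cdot e(\tau)-r(\gamma\cdot c(\tau)+|\gamma|)\big]dm .$$

By separation, every limiting subgradient $(\omega,\rho)$ of $\Psi$ restricted to $E_l\times(0,\infty)$ has the form

$$\omega(e)=\int\gamma\cdot e(\tau)\,dm,\qquad\rho=-\int(\gamma\cdot c(\tau)+|\gamma|)\,dm,\qquad m\in\mathcal P.\tag{9}$$

Now let $\zeta$ be a Fréchet subgradient of $V|_{E_j}$ at $a_0$, and let $\delta>0$. Choose $r>0$ so that

$$V(a)-\zeta(a-a_0)+\delta\|a-a_0\|\ge V(a_0)\quad\text{for } a\in E_j,\ \|a-a_0\|\le r.$$

Choose $l\ge j$, $y_0\in E_l$ and $s_0>0$ with $J(y_0)+\Psi(y_0+a_0,s_0)+Ls_0<V(a_0)+\delta r$. Minimize

$$J(y)+\Psi(y+a,s)+Ls-\zeta(a-a_0)+\delta\big(2\|a-a_0\|+\|y-y_0\|+s-s_0\big)$$

over $y\in E_l$, $s\ge s_0$ and the above ball of points $a$. By (8) this function is at least

$$V(a_0)+\delta(\|a-a_0\|+\|y-y_0\|+s-s_0).$$

So the minimum is attained, at a point with $\|a-a_0\|<r$. The sum rule provides a limiting subgradient $\alpha$ of $J|_{E_l}$ and a pair of the form (9) such that

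$$\|\alpha+\omega\|_{E_l^*}\le\delta,\qquad\|\omega-\zeta\|_{E_j^*}\le2\delta,\qquad\rho+L+\delta\ge0 .$$

Apply this to a sequence $\zeta_i$ which defines $\nu$, with $\delta\to0$, and take a weak* limit of the measures $m$. The claim follows.

*Step 2.* We select a multiplier for which (7) is sharp. Write

$$S(a,\delta):=\{\nu\in\mathcal M:\langle\nu,a\rangle>\sigma(a)-\delta\}.$$

For $\epsilon>0$, let $O_\epsilon$ be the set of $a\in\mathcal Y$ for which there are $\delta>0$ and $e\in\mathcal Y$ with $\|e\|\le1$ and

$$\|\nu\|\le\langle\nu,e\rangle+\epsilon\quad\text{for all }\nu\in S(a,\delta).\tag{10}$$

This set is open, because $S(a',\delta/2)\subset S(a,\delta)$ when $4\Lambda\|a'-a\|\le\delta$.

It is also dense. Given $a$ and $r>0$, put

$$M:=\sup_{\nu\in\mathcal M}\{\langle\nu,a\rangle+r\|\nu\|\}=\sup_{\|e\|\le1}\sigma(a+re),$$

and choose $\|e\|\le1$ with $\sigma(a+re)>M-r\epsilon/2$. Every $\nu\in S(a+re,r\epsilon/2)$ satisfies

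$$\langle\nu,a+re\rangle>M-r\epsilon\ge\langle\nu,a\rangle+r\|\nu\|-r\epsilon.$$

Thus $a+re\in O_\epsilon$.

By (5), $\sigma(b)>0$. Baire's theorem gives $a\in\bigcap_iO_{1/i}$ with $2\Lambda\|a-b\|<\sigma(b)$. Choose $\nu\in\mathcal M$ with $\langle\nu,a\rangle=\sigma(a)$. Then (i) holds.

Given $\epsilon>0$, take $\delta$ and $e$ as in (10), and put $R_0=2\Lambda/\delta$. Considering separately the cases $\nu'\in S(a,\delta)$ and $\nu'\notin S(a,\delta)$, we find

$$\|\nu'\|-\langle\nu',e\rangle\le\epsilon+R_0\langle\nu-\nu',a\rangle\qquad(\nu'\in\mathcal M).$$

This is (6) with $c=R_0a-e$ and $L=R_0\langle\nu,a\rangle+\epsilon$. Step 1 gives (ii), and a representing measure with $\int|\gamma|\,dm\le\langle\nu,e\rangle+\epsilon\le\|\nu\|+\epsilon$. Letting $\epsilon\to0$, we obtain a representing measure with

$$\int|\gamma|\,dm\le\|\nu\|.\tag{11}$$

*Step 3.* Disintegrate $m$ into its marginal $m_0$ on $T$ and probability measures $m_\tau$, with barycentres $\bar\gamma(\tau)$. Then $\nu=\bar\gamma m_0$. By (11), $\int|\gamma|\,dm_\tau=|\bar\gamma(\tau)|$ for $m_0$-a.e. $\tau$.

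The Euclidean norm is strictly convex. So, where $\bar\gamma(\tau)\ne0$, the measure $m_\tau$ is carried by the ray through $\bar\gamma(\tau)$. Let $\gamma(\tau)$ be the farthest point of that ray with $(\tau,\gamma(\tau))\in\mathcal G$. This function is Borel because $\mathcal G$ is compact, and $|\gamma|\ge|\bar\gamma|$. Put $\mu=(|\bar\gamma|/|\gamma|)m_0$ on $\{\bar\gamma\neq0\}$ and $\mu=0$ elsewhere. Then $\nu=\gamma\mu$ and (iii) holds. $\square$

## 3. PROBLEMS WITH DYNAMIC, ENDPOINT AND STATE CONSTRAINTS

We return to (P). The first three hypotheses are those of [17, Theorem 4]. For some $\bar\epsilon>0$:

- (G1) $C$ is closed, and $g$ is Lipschitz with constant $k_g$ near $(\bar x(0),\bar x(1))$.
- (G2) $F$ is $\mathcal L\times\mathcal B$ measurable with nonempty closed values, and $F(t,\cdot)$ has closed graph for a.e. $t$. There are $k\in L^1$ and $\beta\ge0$ such that, for a.e. $t$, all $r\ge0$ and all $x,x'\in\bar x(t)+\bar\epsilon B$,
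$$F(t,x')\cap(\dot{\bar x}(t)+rB)\subset F(t,x)+(k(t)+\beta r)|x'-x|B.$$
- (G3) On the tube $|x-\bar x(t)|\le\bar\epsilon$, the function $h$ is upper semicontinuous, and Lipschitz in $x$ with constant $k_h$.

We also need one of the following two conditions.

- (N1) $0\notin\operatorname{co}\Gamma(t)$ for all $t$.
- (N2) For some $K$, $\bar x$ is a $W^{1,1}$ local minimizer of $g(x(0),x(1))+K\max_th(t,x(t))^+$ subject to the dynamic and endpoint constraints alone.

**Theorem 4.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (P). Assume (G1)–(G3), and either (N1) or (N2). Let $Q$ be any countable dense subset of $(0,1)$. Then (1)–(4) hold for some $(\lambda,p,\mu,\gamma)$ such that*

- (i) $\lambda+\|p\|+\|\mu\|=1$,
- (ii) $\gamma(t)\in D(t)$ for $\mu$-a.e. $t\notin Q$,
- (iii) at each atom $t\in Q$ of $\mu$, the vector $\gamma(t)$ is a convex combination of two points of $D(t)$.

*Under (N2) we can arrange in addition that $\lambda>0$ or $\mu=0$.*

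**Comments.** (1) If (N1) fails at a time $t$, then (1)–(4) hold trivially, with $\mu$ a unit mass at $t$ and $\gamma=0$. So the theorem covers every case in which [17, Theorem 4] gives information. If the multiplier is unique, (ii) holds without exception, since the theorem can be applied with two disjoint sets $Q$.

(2) The set $D(t)$ retains the convexity that is needed when an arc turns a corner. Let $h=\min\{x_1,x_2\}$, and let $\bar x$ run along one face of the positive quadrant, pass through the origin at time $t_0$, and leave along the other face. Then $\phi(t_0,\xi)=\max\{\xi_1,\xi_2,0\}$, and $D(t_0)$ is the segment joining the two normals.

(3) The gain can be substantial. For $x=(z,w)\in R\times R^2$ take

$$h=z+\chi(w),\qquad\chi(w)=\min\{|w_1|+2|w_2|,\ 2|w_1|+|w_2|\}.$$

Minimize $-\int(z+c\cdot w)\,dt$ subject to $|\dot x|\le1$ and $h\le0$, with free endpoints. For the arc $\bar x=0$, conditions (1)–(4) force $\mu=\lambda\,dt$ and $\gamma=(1,c)$. Here $D(t)=\Gamma(t)=\{1\}\times\partial\chi(0)$, and

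$$\partial\chi(0)=[-1,1]^2\cup(\{\pm1\}\times[-2,2])\cup([-2,2]\times\{\pm1\}).$$

The arc is a local minimizer exactly when $c$ lies in the square, which has area 4. Condition (ii) admits only the square and a null set, whereas (4) admits an octagon of area 14.

One cannot reach (ii) by shrinking the constraint set to a convex cone. The polar of such a cone strictly contains the cone over the square. Being convex, it is not contained in the cone over $\partial\chi(0)$.

(4) The exception (iii) is needed. Maximize a constant state $z$ subject to $|\dot w|\le1$, with free endpoints, where

$$h(0,\cdot)=z-w,\qquad h(1,\cdot)=z+w,\qquad h(t,\cdot)=z-|w|\quad(0<t<1).$$

If $z>0$, then $w$ must change sign, which violates the constraint. So $(z,w)=0$ is optimal. We have $D(t)=\{(1,\pm1)\}$ for all $t$, while (1)–(4) force $\mu\ne0$ and $\gamma=(1,0)$.

The next theorem compares $D$ with $\Gamma$. An arc is called piecewise analytic if it is analytic on each of finitely many closed intervals covering $[0,1]$.

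**Theorem 5.** (a) *Let $h$ be locally Lipschitz and semialgebraic. There is a finite partition of $[0,1]\times R^n$ into semialgebraic manifolds, depending only on $h$, with the following property. Given an arc $\bar x$ which satisfies the state constraint, let $\Sigma$ be the set of times having no neighbourhood in $[0,1]$ on which $(s,\bar x(s))$ stays in one member of the partition. Then $\Sigma$ is closed and nowhere dense, it is finite if $\bar x$ is piecewise analytic, and $D(t)\subset\Gamma(t)$ for $t\notin\Sigma$. In particular, the multipliers of Theorem 4 satisfy*

$$\gamma(t)\in\Gamma(t)\quad\text{for }\mu\text{-a.e. } t\notin\Sigma\cup Q.\tag{12}$$

(b) *Let $Z\subset[0,1]$ be a closed nowhere dense set containing $0$ and $1$, and let $\mu_0$ be a nonatomic probability measure on $Z$. There is a problem with $C^\infty$ control dynamics and $h(x)=x_1-|x_2|$ which has a minimizer with the following property. Hypotheses (G1)–(G3) and (N1) hold, and every nonzero solution of (1)–(4) has $\lambda>0$, $\mu=\lambda\mu_0$ and $\gamma(t)\notin\Gamma(t)$ $\mu$-a.e.*

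For a constraint $x(t)\in X$ with $X$ closed and semialgebraic, take $h=d_X$. Then (12) says that $\gamma(t)$ is a unit vector in the limiting normal cone $N_X(\bar x(t))$. Part (b) shows that $\Sigma$ cannot be omitted from (12), even when $\mu$ is absolutely continuous.

Theorems 4 and 5 impose nothing on the dynamics beyond (G2). With more structure, the remaining hull can be removed too.

**Theorem 6.** *In addition to the hypotheses of Theorem 4, suppose that $g$, $C$ and, for a.e. $t$, $\operatorname{Gr}F(t,\cdot)$ are semialgebraic. Suppose also that the endpoint constraint is normal, in the sense that (1)–(3) with $\lambda=0$ and $\mu=0$ imply $p=0$. Then the multipliers in Theorem 4 can be chosen so that*

$$(\dot p(t),q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\quad\text{a.e.}\tag{13}$$

Normality holds automatically if one endpoint is free, because (1) and (G2) give $|\dot p|\le k|q|$. We do not prove (13) without normality.

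The three theorems are proved in Sections 4, 5 and 6.

## 4. PROOF OF THEOREM 4

We shall apply the following known result to auxiliary problems.

**Proposition 7** ([17, Theorem 4]). *Under (G1)–(G3), every $W^{1,1}$ local minimizer for (P) satisfies (1)–(4) with $\lambda+\|p\|+\|\mu\|=1$.*

**Lemma 8.** $D(t)\subset\operatorname{co}\Gamma(t)$ *for all $t$.*

*Proof.* Suppose that $\phi(t,\xi)>0$, and let $\xi',\xi''$ be close to $\xi$. Choose $s_i\to t$ and $\epsilon_i\downarrow0$ which realize $\phi(t,\xi'')$. For large $i$, the function $h(s_i,\cdot)$ is positive on the segment joining $\bar x(s_i)+\epsilon_i\xi'$ to $\bar x(s_i)+\epsilon_i\xi''$. The mean value theorem on this segment gives, in the limit,

$$\phi(t,\xi'')-\phi(t,\xi')\le\max_{\gamma\in\Gamma(t)}\gamma\cdot(\xi''-\xi').$$

Hence $\partial_\xi\phi(t,\xi)\subset\operatorname{co}\Gamma(t)$. The lemma follows, since $\operatorname{co}\Gamma$ has closed graph. $\square$

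Reduce $\bar\epsilon$ so that (G1) and the assumed minimality properties hold within distance $\bar\epsilon$ of $\bar x$. Let $\mathcal S$ be the set of arcs which satisfy the dynamic and endpoint constraints and $\|x-\bar x\|_{W^{1,1}}\le\bar\epsilon/2$. It is closed in $W^{1,1}$. Put

$$\tilde g(x):=g(x(0),x(1))-g(\bar x(0),\bar x(1)).$$

Let $T_0=\{0,1\}^{\mathbb N}$. Compose the binary expansion map with an increasing homeomorphism of $[0,1]$ which carries the dyadic rationals of $(0,1)$ onto $Q$. This gives a continuous surjection $\pi:T_0\to[0,1]$. Each point of $Q$ has two preimages, and every other point has one.

Optimality is used only through the next lemma.

**Lemma 9.** *There are $v\in C(T_0;R^n)$ and $\delta_0>0$, with $v=0$ under (N2), for which no $y\in C(T_0;R^n)$, $\epsilon_i\downarrow0$ and $x_i\in\mathcal S$ satisfy*

$$\phi(\pi\tau,y(\tau)+v(\tau))\le\delta_0,\qquad\big|\epsilon_i^{-1}(x_i-\bar x)(\pi\tau)-y(\tau)\big|\le\delta_0,\qquad\tilde g(x_i)\le-\epsilon_i/2$$

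*for all $\tau$ and $i$.*

*Proof.* For any $v$, these inequalities, the compactness of $T_0$ and Definition 2 imply that, for large $i$,

$$h\big(\pi\tau,x_i(\pi\tau)+\epsilon_iv(\tau)\big)\le(2+k_h)\delta_0\epsilon_i\quad\text{for all }\tau.\tag{14}$$

Under (N2), take $v=0$ and $K(2+k_h)\delta_0<1/2$ to obtain a contradiction.

Under (N1), separate $0$ from $\operatorname{co}\Gamma(\pi\tau)$ for each $\tau$, and patch the separating vectors on a finite open and closed partition of $T_0$. We obtain a continuous $v$ and $r>0$ such that

$$\zeta\cdot v(\tau)\ge1\quad\text{whenever }\zeta\in\partial_xh(\pi\tau,x),\ h(\pi\tau,x)>0,\ |x-\bar x(\pi\tau)|\le r.$$

Take $(2+k_h)\delta_0<1$. If $h(\pi\tau,x_i(\pi\tau))>0$ and $i$ is large, then $h$ increases at rate at least one along the direction $v(\tau)$, and (14) fails. So $x_i$ is feasible for (P). This is impossible, as $\tilde g(x_i)<0$. $\square$

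*Step 1: the measure.* Let $T=T_0\cup\{*\}$, where $*$ is an isolated point. Put $f(\tau,\xi)=\phi(\pi\tau,\xi)$ on $T_0$ and $f(*,\xi)=\xi_1^+$. For $y\in\mathcal Y=C(T;R^n)$, write $y_*$ for the first coordinate of $y(*)$. Define

$$R_\epsilon(x,y):=\max_{\tau\in T_0}\Big|\frac{(x-\bar x)(\pi\tau)}{\epsilon}-y(\tau)\Big|+\Big[\frac{\tilde g(x)+\sqrt\epsilon\,\|x-\bar x\|_{W^{1,1}}}{\epsilon}-y_*\Big]^+$$

and $J_\epsilon(y):=\inf_{x\in\mathcal S}R_\epsilon(x,y)$. Since $|\tilde g(x)|\le2k_g\|x-\bar x\|$,

$$R_\epsilon(x,y)+\|y\|\le M\quad\text{implies}\quad\|x-\bar x\|_{W^{1,1}}\le(1+2k_g)M\sqrt\epsilon.\tag{15}$$

The functions $J_\epsilon$ are non-negative, vanish at $0$ and have Lipschitz constant 2. As $\mathcal Y$ is separable, they converge along some sequence $\epsilon\downarrow0$ to a function $J$, uniformly on compact sets. From now on $\epsilon$ belongs to this sequence.

Let $u_1,u_2,\dots$ be dense in $C([0,1];R^n)$. Let $e_m$ equal $u_m\circ\pi$ on $T_0$ and $0$ at $*$. Let $e_0$ equal $0$ on $T_0$ and $(1,0,\dots,0)$ at $*$. Choose the spaces $E_j$ so that $e_0,\dots,e_j\in E_j$.

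We have $V(0)=0$. Let $b$ equal $v$ on $T_0$ and $e_0(*)$ at $*$. If $V(b)=0$, there is $y$ with $J(y)+\Phi(y+b)<\min\{\delta_0,1/4\}$. Then $y_*<-3/4$, and arcs which nearly attain $J_\epsilon(y)$ contradict Lemma 9. Thus $V(b)>0$.

Theorem 3 now provides $\hat\nu=\hat\gamma\hat\mu$. Put $\lambda=\hat\mu(\{*\})$, and let $\mu$ and $\gamma\mu$ be the images under $\pi$ of $\hat\mu|_{T_0}$ and $\hat\nu|_{T_0}$. We have $\hat\gamma(\tau)\in D(\pi\tau)$ for $\hat\mu$-a.e. $\tau\in T_0$. So assertions (ii) and (iii) hold, and Lemma 8 gives (4). Because $\langle\hat\nu,b\rangle>0$, we have $\lambda+\|\mu\|>0$, and $\lambda>0$ under (N2). The numbers $c_m:=\langle\hat\nu,e_m\rangle$ are

$$c_0=\lambda,\qquad c_m=\int u_m\cdot\gamma\,d\mu\quad(m\ge1).$$

*Step 2: auxiliary problems.* Fix a large integer $i$, and put $\delta=1/i$ and $c=(c_0,\dots,c_i)$. Since $-\hat\nu\in\mathcal A(J)$, there are $y\in\mathcal Y$ and $r\in(0,1]$ such that

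$$J(y_\theta)+c\cdot\theta+2\delta|\theta|\ge J(y)\quad\text{for }|\theta|\le r,\qquad\text{where } y_\theta:=y+\sum_{m=0}^i\theta_me_m.$$

For small $\epsilon$, some point $(x',0)$ therefore minimizes $R_\epsilon(x,y_\theta)+c\cdot\theta+2\delta|\theta|$ over $\mathcal S\times rB$ to within $\delta r/2$. Ekeland's principle gives $(x_i,\theta_i)$, with no larger value and with $|\theta_i|<r$, which minimizes this function plus

$$\delta\|x-x_i\|_{W^{1,1}}+\delta|\theta-\theta_i|.$$

The quantity $R_\epsilon(x_i,y_{\theta_i})+\|y_{\theta_i}\|$ is bounded independently of $\epsilon$. By (15) we may fix $\epsilon\le\delta^2$ so small that $\|x_i-\bar x\|_{W^{1,1}}\le\delta$.

Multiply by $\epsilon$, and introduce constant states $\vartheta=\epsilon\theta$ and $z$. We obtain a $W^{1,1}$ local minimizer, with first component $x_i$, of the cost

$$
\begin{aligned}
z&+\big[\tilde g(x)+\sqrt\epsilon\,\|x-\bar x\|_{W^{1,1}}-\epsilon y_*-\vartheta_0\big]^++c\cdot\vartheta\\
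&+2\delta|\vartheta|+\delta|\vartheta-\epsilon\theta_i|+\epsilon\delta\|x-x_i\|_{W^{1,1}},
\end{aligned}
$$

subject to the dynamic and endpoint constraints and the state constraint

$$\max_{\pi\tau=t}\Big|x(t)-\bar x(t)-\epsilon y(\tau)-\sum_{m=1}^i\vartheta_mu_m(t)\Big|-z\le0.$$

This constraint function satisfies (G3). Since the $u_m$ are continuous, its hybrid subgradients in $(x,\vartheta,z)$ have the form

$$(\zeta,\,0,\,-\zeta\cdot u_1(t),\dots,-\zeta\cdot u_i(t),\,-1),\qquad|\zeta|\le1.$$

Represent the integrals in the cost by two further states, which start at zero and have derivatives $|\dot x-\dot{\bar x}|$ and $|\dot x-\dot x_i|$. The enlarged multifunction satisfies (G2) along the new minimizer, with $2(k+\beta|\dot x_i-\dot{\bar x}|)$ and $2\beta$ in place of $k$ and $\beta$.

Apply Proposition 7. Write $\lambda_i$ and $\mu_i$ for the cost multiplier and the measure, and $p_i,q_i,\gamma_i$ for the $x$ components of the other multipliers. The dynamics do not depend on the added states, so their adjoint arcs are constant. Those of $\vartheta$ and $z$ vanish, and those of the two integrals have size at most $\lambda_i\delta$. Transversality in $z$ gives $\|\mu_i\|=\lambda_i$. We may therefore normalize so that $\lambda_i+\|p_i\|=1$.

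The sum and chain rules now give, for some $\alpha_i\in[0,1]$ arising from the positive part:

- (A) $|\lambda_i\alpha_i-\lambda_ic_0|\le3\delta$, and $\big|\int u_m\cdot\gamma_i\,d\mu_i-\lambda_ic_m\big|\le3\delta$ for $1\le m\le i$;
- (B) $\dot p_i(t)\in\operatorname{co}\{\eta:(\eta,q_i(t))\in N_{\operatorname{Gr}F(t,\cdot)}(x_i(t),\dot x_i(t))+\{0\}\times2\delta B\}$ a.e.;
- (C) $(p_i(0),-q_i(1))\in\lambda_i\alpha_i\partial g(x_i(0),x_i(1))+N_C(x_i(0),x_i(1))+2\delta B$;
- (D) $q_i(t)\cdot(w-\dot x_i(t))\le2\delta|w-\dot x_i(t)|$ for all $w\in F(t,x_i(t))$, a.e.

*Step 3: passage to the limit.* The $q_i$ are uniformly bounded. By (G2), every $\eta$ occurring in (B) satisfies

$$|\eta|\le(k(t)+\beta|\dot x_i(t)-\dot{\bar x}(t)|)(|q_i(t)|+2\delta).$$

So the $\dot p_i$ are uniformly integrable. Along a subsequence, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\dot x_i\to\dot{\bar x}$ a.e., $\lambda_i\to\lambda'$, and the $\mu_i$ converge weak*.

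By (A), $\lambda_i\alpha_i\to\lambda'\lambda$ and $\gamma_i\mu_i\to\lambda'\gamma\mu$ weak*. Let $q$ be formed from $p$ and $\lambda'\gamma\mu$. Then $q_i(t)\to q(t)$ at $t=1$ and at all but countably many other times.

For a.e. $t$, the sets in braces in (B) are bounded uniformly in $i$, and their limit points lie in the set in braces in (1). Mazur's theorem gives (1). Condition (C) gives (2). By (G2), every point of $F(t,\bar x(t))$ is a limit of points of $F(t,x_i(t))$, so (D) gives (3).

Thus $(\lambda'\lambda,p,\lambda'\mu,\gamma)$ satisfies (1)–(4), (ii) and (iii). If $\lambda'=0$, then $\|p\|=1$ and the measure vanishes. If $\lambda'>0$, then the multiplier is nonzero by Step 1, and $\lambda'\lambda>0$ under (N2). Scaling gives (i). Q.E.D.

## 5. PROOF OF THEOREM 5

(a) For $a=(t,x)$ put

$$\Delta_\epsilon(a,\xi):=\epsilon^{-1}[h(t,x+\epsilon\xi)-h(t,x)].$$

For small $\epsilon$ this is a bounded semialgebraic function of $\epsilon$. It therefore has a limit $h'(a,\xi)$ as $\epsilon\downarrow0$. Given a semialgebraic manifold $S$, consider the points $a\in S$ at which

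$$\Delta_\epsilon(a',\xi)\to h'(a,\xi)\quad\text{as } a'\to a\text{ in } S\text{ and }\epsilon\downarrow0,\quad\text{for every }\xi.\tag{16}$$

These points are dense in $S$. Indeed, for rational $\xi$ and rational $\delta>0$, the relatively closed sets

$$\{a\in S:|\Delta_\epsilon(a,\xi)-\Delta_{\epsilon'}(a,\xi)|\le\delta\text{ for all }\epsilon,\epsilon'\le1/j\},\qquad j=1,2,\dots,$$

cover $S$. By Baire's theorem the union of their interiors is dense, and so is the intersection of these unions over $\xi$ and $\delta$. At points of that intersection (16) holds for rational $\xi$, and hence for all $\xi$ by Lipschitz continuity.

The subset of $S$ on which (16) fails is semialgebraic and has empty interior. Its closure in $S$ therefore has smaller dimension than $S$. Remove this closure, partition it into manifolds, and repeat. We arrive at a finite partition of $[0,1]\times R^n$ such that (16) holds everywhere on each member.

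The set of times at which $(t,\bar x(t))$ lies in a given member is locally closed. The set $\Sigma$ is the union of the boundaries of these sets, so it is closed and nowhere dense. If $\bar x$ is piecewise analytic, each polynomial in $(t,\bar x(t))$ has constant sign on the members of a finite partition of $[0,1]$ into points and intervals. Then $\Sigma$ is finite.

Let $t\notin\Sigma$ and $h(t,\bar x(t))=0$. Since $h(s,\bar x(s))\le0$ for all $s$, (16) gives $\phi(t,\xi)\le h'((t,\bar x(t)),\xi)^+$. Taking $s=t$ in Definition 2 gives the reverse inequality. So

$$\phi(t,\xi)=\lim_{\epsilon\downarrow0}\epsilon^{-1}h(t,\bar x(t)+\epsilon\xi)^+,$$

locally uniformly in $\xi$. By (S), $\partial_\xi\phi(t,\xi)\subset\Gamma(t)$ whenever $\phi(t,\xi)>0$. At times when the constraint is inactive, $\phi$ vanishes. As $\Sigma$ is closed and $\Gamma$ has closed graph, $D(t)\subset\Gamma(t)$ for all $t\notin\Sigma$.

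(b) Let $U_1,U_2,\dots$ be the components of $[0,1]\setminus Z$, and choose a nondegenerate compact interval $I_j\subset U_j$. By summing bump functions of rapidly decreasing size, construct $C^\infty$ functions $a$ and $r\ge0$, and numbers $A_j>0$, such that:

- $a=0$ on $Z$, and $a$ takes both values $\pm A_j$ in each component of $U_j\setminus I_j$;
- $r>0$ exactly on the interiors of the $I_j$, and $\int_{I_j}r\,dt\le2^{-j-1}A_j^2$.

The function $c(t)=\mu_0([t,1])$ is constant on each $U_j$, so we may also arrange that $cr$ is $C^\infty$. With $x=(z,w,y)$, minimize $y(1)-z(0)$ subject to

$$\dot z=ru_1,\qquad\dot w=\dot a+u_2,\qquad\dot y=u_2^2-cru_1,\qquad|u_1|,|u_2|\le1,$$

$$w(0)=y(0)=0,\qquad z-|w|\le0.$$

Integration by parts shows that the cost equals $\int u_2^2\,dt-\int z\,d\mu_0$.

Take a feasible arc and put $\delta=\|w-a\|$, so that $\delta^2\le\int u_2^2\,dt$. If $A_j>\delta$, then $w$ has a zero in each component of $U_j\setminus I_j$. Since $z$ is constant on these components, $z\le0$ at both ends of $U_j$. Also $z(0)\le0$, and $\dot z=0$ a.e. on $Z$. Summing the increments of $z^+$ over the intervals $U_j$, we get

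$$z(t)^+\le\sum_{A_j\le\delta}\int_{I_j}r\,dt\le\delta^2/2\qquad(t\in Z).$$

The cost is therefore non-negative, and $\bar x=(0,a,0)$ is a minimizer. Hypotheses (G1)–(G3) clearly hold, and (N1) holds because $\Gamma(t)\subset\{(1,\pm1,0)\}$.

Consider a nonzero solution of (1)–(4). The arc $p$ is constant. By (2), $q_y=-\lambda$, $q_z(t)=-\mu([t,1])$ for $t<1$, $q_w(1)=0$, and $\|\mu\|=\lambda$. In particular $\lambda>0$. By (3), $q_w=0$ a.e., and $\mu([t,1])=\lambda c(t)$ for a.e. $t\in\bigcup_jI_j$.

The values of $c$ on the intervals $I_j$ are dense in $[0,1]$. By monotonicity the last identity holds for all $t$, so $\mu=\lambda\mu_0$. Since $q_w=0$, it follows that $\gamma=(1,0,0)$ $\mu$-a.e. Q.E.D.

## 6. PROOF OF THEOREM 6

We now place the dynamics in the maximum functional as well. Put

$$\rho(t,x,w):=d_{F(t,x)}(w),\qquad\kappa(t):=1+(1+\beta\bar\epsilon)k(t),\qquad N(t):=N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t)).$$

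We use two facts from [17, Section 4]. The first is contained in Lemmas 6 and 7 of that paper. The second is the alternative between its cases (a) and (b), which goes back to Ioffe [7], applied with $g\equiv0$ and $h\equiv-1$.

- (F1) For a.e. $t$, $\rho(t,\cdot,w)$ is Lipschitz on $\bar x(t)+\bar\epsilon B$ with constant $\kappa(t)+2\beta|w-\dot{\bar x}(t)|$. Its limiting subgradients in $(x,w)$ at $(\bar x(t),\dot{\bar x}(t))$ belong to $N(t)$. At nearby points where $\rho>0$, their $w$ components have length one.
- (F2) If the endpoint constraint is normal, there is $K_0$ such that, for all $x$ near $\bar x$ in $W^{1,1}$,
$$\inf_{x'\in\mathcal S}\|x-x'\|_{W^{1,1}}\le K_0\Big[\int\rho(t,x,\dot x)\,dt+d_C(x(0),x(1))\Big].$$

*Step 1: the index space.* Locally Lipschitz semialgebraic functions have directional derivatives. Let $g'$ and $d_C'$ be those of $g$ and $d_C$ at $(\bar x(0),\bar x(1))$. For a.e. $t$ put

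$$\ell_t(\xi,u):=\lim_{\epsilon\downarrow0}\frac{\rho(t,\bar x(t)+\epsilon\xi,\dot{\bar x}(t)+\epsilon\kappa(t)u)}{\epsilon\kappa(t)},$$

$$Y_t:=\{(\gamma',\gamma''):|\gamma'|\le1=|\gamma''|,\ (\kappa(t)\gamma',\gamma'')\in N(t)\}.$$

The function $\ell_t$ is non-negative, positively homogeneous, and Lipschitz with constant 1 in each variable. By (F1) and (S), its subgradients at points where it is positive lie in $Y_t$.

The map $t\mapsto(t,\ell_t,Y_t)$ is measurable [15, 14.26]. Its range has compact closure, if functions are given the topology of locally uniform convergence and sets the Hausdorff metric, with $\emptyset$ isolated. By (S), the stated relation between $\ell$ and $Y$ persists on this closure.

Choose a continuous map $\tau\mapsto(t^\tau,\ell^\tau,Y^\tau)$ of a Cantor set $T_1$ onto the closure. A Borel right inverse yields a measurable map $\iota:[0,1]\to T_1$ such that $\iota(t)$ is sent to $(t,\ell_t,Y_t)$ for a.e. $t$.

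Let $T$ be the disjoint union of $T_0$, $T_1$ and two isolated points $*$ and $\circ$. For $(\xi,u,r)\in R^n\times R^n\times R$, define $f(\tau,\xi,u,r)$ to be

$$\phi(\pi\tau,\xi)\ \text{ on } T_0,\qquad\ell^\tau(\xi,u)\ \text{ on } T_1,\qquad(g'(\xi,u)+r)^+\ \text{ at } *,\qquad d_C'(\xi,u)\ \text{ at }\circ.$$

Let $W$ be the convex cone generated by the bounded measurable functions $w$ with $\dot{\bar x}(t)+w(t)\in F(t,\bar x(t))$ a.e. Consider pairs $\xi\in W^{1,1}$ and $u\in C(T_1;R^n)$ such that

$$\dot\xi-\kappa\,(u\circ\iota)\in W.$$

To such a pair associate the function $y\in\mathcal Y$ equal to

$$(\xi(\pi\tau),0,0)\ \text{ on } T_0,\qquad(\xi(t^\tau),u(\tau),0)\ \text{ on } T_1,\qquad(\xi(0),\xi(1),0)\ \text{ at } *\text{ and }\circ.$$

These functions form a convex cone $\mathcal K$. Let $J$ be the distance to $\mathcal K$, so that $V(0)=0$. Let $b$ equal $(v,0,0)$ on $T_0$, with $v$ as in Lemma 9, equal $(0,0,1)$ at $*$, and vanish elsewhere.

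*Step 2: $V(b)>0$.* Otherwise, for every $\delta>0$ there is $y\in\mathcal K$ with $\Phi(y+b)<\delta$. Write

$$\dot\xi=\kappa\,(u\circ\iota)+\sum_m\alpha_mw_m,$$

where the sum is finite, $\alpha_m\ge0$, and the $w_m$ are generators of $W$.

For small $\epsilon$, choose disjoint sets $I_m$, each meeting every interval of a partition of $[0,1]$ in a fraction $\epsilon\alpha_m$ of its length. Take the partition so fine that

$$\Big|\int_0^t(1_{I_m}-\epsilon\alpha_m)w_m\,ds\Big|\le\epsilon^2\quad\text{for all } t\text{ and } m.$$

Let $x_\epsilon(0)=\bar x(0)+\epsilon\xi(0)$. Let $\dot x_\epsilon-\dot{\bar x}$ equal $w_m$ on $I_m$ and $\epsilon\kappa\,(u\circ\iota)$ elsewhere. Then $x_\epsilon\to\bar x$ in $W^{1,1}$, and $(x_\epsilon-\bar x)/\epsilon\to\xi$ uniformly.

By (F1), the sets $I_m$ contribute $o(\epsilon)$ to $\int\rho(t,x_\epsilon,\dot x_\epsilon)\,dt$. Dominated convergence on their complement gives

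$$\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Big[\int\rho(t,x_\epsilon,\dot x_\epsilon)\,dt+d_C(x_\epsilon(0),x_\epsilon(1))\Big]\le\delta(\|\kappa\|_{L^1}+1).$$

Also $\tilde g(x_\epsilon)/\epsilon\to g'(\xi(0),\xi(1))<\delta-1$. By (F2), for small $\epsilon$ there are arcs of $\mathcal S$ within $K_0(\|\kappa\|_{L^1}+2)\delta\epsilon$ of $x_\epsilon$. If $\delta$ is small enough, these arcs contradict Lemma 9.

*Step 3: the multipliers.* Apply Theorem 3 to obtain $\hat\nu=\hat\gamma\hat\mu$, and define $\lambda$, $\mu$ and $\gamma$ as in Section 4. As there, (4) and assertions (ii) and (iii) of Theorem 4 hold, $\lambda+\|\mu\|>0$, and $\lambda>0$ under (N2).

On $T_1$ we have $\hat\gamma=(\gamma',\gamma'',0)$ with $(\gamma',\gamma'')\in Y^\tau$. By (S), the first $2n$ components of the atoms at $*$ and $\circ$ add up to a vector

$$(\zeta_0,\zeta_1)\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)).$$

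Let $\nu'$ be the image of $\gamma'\hat\mu|_{T_1}$ under $\tau\mapsto t^\tau$, and put $q(t)=\zeta_0+(\gamma\mu+\nu')([0,t))$ for $t<1$.

Since $J$ is sublinear, every element of $\mathcal A(J)$ is majorized by $J$. Hence $\hat\nu$ is non-negative on $\mathcal K$. Taking $\xi$ constant and $u=0$ gives

$$\zeta_0+\zeta_1+(\gamma\mu+\nu')([0,1])=0.\tag{17}$$

For general pairs $(\xi,u)$, integration by parts then gives

$$\int_{T_1}\gamma''\cdot u\,d\hat\mu\ \ge\ \int_0^1q\cdot\big(\kappa\,(u\circ\iota)+w\big)\,dt\qquad(u\in C(T_1;R^n),\ w\in W).$$

Setting $u=0$ and using measurable selection, we obtain (3).

Setting $w=0$, we find that $\gamma''\hat\mu|_{T_1}$ is the image of $\kappa q\,dt$ under $\iota$. Now $|\gamma''|=1$ and $t^{\iota(t)}=t$ a.e. So $\hat\mu|_{T_1}$ is the image of $\kappa|q|\,dt$, and $q=|q|\,(\gamma''\circ\iota)$ a.e. It follows that $\nu'=\eta\,dt$, where

$$(\eta(t),q(t))=|q(t)|\,\big(\kappa(t)\gamma'(\iota(t)),\,\gamma''(\iota(t))\big)\in N(t)\quad\text{a.e.}$$

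The arc $p(t)=\zeta_0+\int_0^t\eta\,ds$ therefore satisfies (13), and (17) gives (2). Scaling the multipliers completes the proof. Q.E.D.
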